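# Analysis of the cost of partition refinement in general DNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang and Tung showed that a deep neural network (DNN) on a directed acyclic graph refines a partition of its input space and applies an affine map on each region, much as a decision tree does. We determine how much more dividing the network must do than the tree. Let a continuous function on a $d$-dimensional cube be computed by an oblique decision tree with $n$ affine leaves. In the worst case, the least number of partition regions of a ReLU network computing it is $n^{d-1+o(1)}$ for every fixed $d\ge2$, and $2^{\Theta(n)}$ when $d$ is unrestricted. The lower bounds hold for every graph, depth, width, and choice of weights. They come from fusing channels with disjoint supports. The matching upper bound comes from a hierarchy of triangulations whose hat functions can be computed with few additional regions. Polynomial and exponential gaps also persist under uniform approximation.

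## 1 Introduction

Deep feedforward networks with piecewise linear activations are often explained by analogy with decision trees. Each neuron splits some of the regions produced by its predecessors, and the network is affine on the regions that remain [2–5]. The number of regions is the size of the tree that explains the network, and the number of cases that a region-by-region analysis must examine. Much is known about how large this number can be. Far less is known about how large it must be for a given function.

Hwang and Tung [1] extended the analogy to *general DNNs*, which are defined on directed acyclic graphs (DAGs). They proved that the partition is refined along every path, and that fusing channels with $n_1,\dots,n_k$ regions yields at most $\prod_i n_i$ regions. They interpreted the result as a divide-and-conquer method of function approximation. A natural strengthening would say that a well-designed network divides about as economically as a tree. In particular, one would hope to replace the product by a sum when the channels are nonzero on disjoint sets.

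We show that this strengthening is false, and we find the exponent by which it fails. Let $T(f)$ be the least number of leaves of a tree that computes $f$. Let $R(f)$ be the least number of regions of a ReLU network that computes $f$. Refinement gives $T(f)\le R(f)$. Our results concern the converse.

- There are $d-1$ channels, nonzero on disjoint sets and with at most $16m$ regions each, whose sum has $T(f)\le8(d-1)m$ and $R(f)\ge2m^{d-1}$.
- Every continuous $f$ with $T(f)\le n$ has $R(f)\le n^{d-1+o(1)}$ in fixed dimension $d\ge 2$. Thus the exponent $d-1$ is exact. Over all dimensions, the worst case lies between $2^{n/8}$ and $4^{n-1}$.
- Some functions are approximated within any $\varepsilon$ by trees with $O(m/\varepsilon)$ leaves, whereas ReLU networks need $\Omega(m^{\lfloor d/2\rfloor}/\log^d m)$ regions to achieve any error below $1/2$.

The cause is the same throughout. A tree divides the two sides of a cut independently. A network cannot, because its neurons are continuous, so a division that reaches a boundary is inherited by everything adjacent to that boundary.

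Section 2 reviews related works. Section 3 defines the two kinds of partition and builds the modules that we need. Section 4 presents the bounds, and Section 5 concludes. The two longer proofs are in the appendices.

**Notation:** Vectors are written in bold lower case, and $z^+=\max(0,z)$. The input space is $\chi=[-1,1]^d$ with $d\ge2$. CPWL means continuous and piecewise affine with finitely many pieces. The relative boundary of a simplex $\tau$ is $\partial\tau$. In statements about a fixed dimension, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$.

## 2 Related works

One line of work fixes an architecture and counts its regions. The maximum can be exponential in the depth [6]. Goujon, Etemadi, and Unser [7] studied the maximum for sums and compositions of CPWL functions. Hanin and Rolnick [8] bounded the average number of activation regions and distinguished them from the linear pieces of the function. We instead fix the function and minimize over all networks.

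A second line fixes the function and minimizes the depth or the number of neurons [9–12]. The max–min representation [13] also gives a bound on regions. A function with $n$ affine components can be computed by comparing components, so $R(f)=O(n^{2d})$. This is the best earlier general bound on $R(f)$ in terms of $T(f)$ that we know in fixed dimension. We know of no earlier superlinear gap between the two quantities.

In computational geometry, trees of hyperplane cuts are called binary space partitions. Paterson and Yao [14] constructed partitions of size $O(n^{d-1})$ for $n$ non-intersecting facets when $d\ge3$. A quadratic lower bound for $d=3$ follows from Chazelle's polyhedron [15]. These results concern the size of the tree, whereas in our problem a small tree is given. Our upper bound adapts Chazelle's hierarchical cuttings [16], including his separate count of interior vertices. It also uses Clarkson–Shor sampling [17] and the zone theorem of Aronov, Pellegrini, and Sharir [18]. The additional difficulty is that our subdivisions must agree on shared faces and be computable by neurons, even where many simplices meet. The use of hat functions in ReLU networks follows [10].

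The un-rectifying method [1, 2] replaces each activation by a data-dependent linear map and groups the inputs that select the same maps. The resulting regions form a polyhedral complex [19], whose dual is cubical for generic networks [20]. Lemma 2 and the first assertion of Lemma 10 are forms of these known facts. We prove them without genericity, which cannot be assumed when a function is computed exactly.

## 3 DNNs, trees, and their partitions

### 3.1 Units and partition regions

**Definition 1.** A *network* is a sequence of units
$$u_i=\max(z_{i,0},\dots,z_{i,k_i}),$$
where each $z_{i,j}$ is an affine function of $\mathbf x,u_1,\dots,u_{i-1}$. Its output is an affine function of $\mathbf x$ and the units. In a *ReLU network*, every unit has the form $\max(0,z)$, and $z$ is its pre-activation.

The *pattern* at $\mathbf x$ lists, for each unit, the least index attaining the maximum. A *class* is the set of inputs with a given pattern. A *region* is the closure of a class with nonempty interior.

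The pattern records the un-rectifying matrices of [1]. The definition allows every DAG, and it includes max-pooling and MaxLU units. A point-wise CPWL activation is represented by one ReLU per breakpoint. We exclude the smooth transformations allowed in [1], such as softmax.

On $\chi$, a value $z$ can be carried through a layer as $(z+c)^+-c$ with $c$ large. Hence every ReLU network can be made series-connected without changing its regions.

**Lemma 2.** *The following hold for a network on any convex polytope.*

*(i) The regions are convex polytopes that cover the domain. All $u_i$ and $z_{i,j}$ are affine on each region.*

*(ii) Let $C$ be a convex subset of a region $Q$. If a region $Q'$ contains a relative interior point of $C$, then $C\subseteq Q'$.*

*Proof.* Fix a pattern $p$. Replacing each $u_i$ by $z_{i,p_i}$ turns the arguments into affine functions $\tilde z_{i,j}$ of $\mathbf x$. Put
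$$s_p=\sum_i(u_i-z_{i,p_i})\ge0 .$$
By induction on $i$, we have $s_p(\mathbf x)=0$ if and only if $\tilde z_{i,p_i}(\mathbf x)\ge\tilde z_{i,j}(\mathbf x)$ for all $i,j$. In that case $z_{i,j}(\mathbf x)=\tilde z_{i,j}(\mathbf x)$.

The class of $p$ is defined by the same inequalities, made strict for $j<p_i$. It is therefore convex, and if nonempty its closure is $\{s_p=0\}$. Classes with empty interior are nowhere dense. This proves (i).

For (ii), let $p$ be the pattern of $Q'$. On $C$, the function $s_p$ is affine and nonnegative, and it vanishes at a relative interior point. It therefore vanishes on $C$. ∎

### 3.2 Decision trees

A *tree* assigns a polyhedron $P_v$ to each node $v$, with $\mathbb R^d$ at the root. An internal node has an affine test $h_v$ and two children $v^\pm$, where
$$P_{v^\pm}=P_v\cap\{\pm h_v\ge0\}.$$
Tests that do not take both signs on $P_v\cap\chi$ are discarded. Each leaf $v$ carries an affine function $a_v$.

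The tree *approximates $f$ within $\varepsilon$* if $|f-a_v|\le\varepsilon$ on $P_v\cap\chi$ for every leaf. It *computes* $f$ if this holds with $\varepsilon=0$.

Testing the pre-activations of a ReLU network in order gives a tree whose leaves are its regions. Thus $T(f)\le R(f)$. We study
$$\Phi_d(n)=\max\{R(f):\ f \text{ continuous on }\chi,\ T(f)\le n\}.$$

### 3.3 Useful modules

We choose large weights by the following elementary form of Hoffman's error bound [21].

**Lemma 3.** *Let $\varphi$ and $s\ge0$ be CPWL on a finite union $Z$ of polytopes. If $\varphi\le0$ wherever $s=0$, then $\varphi\le Ms$ on $Z$ for all sufficiently large $M$.*

*Proof.* Divide $Z$ into polytopes on which both functions are affine. It suffices to satisfy the inequality at their finitely many vertices. ∎

**1) Gluing module.** This module joins two functions that agree on a cut.

**Lemma 4.** *For every $d$, we have $\Phi_d(n)\le4^{n-1}$.*

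*Proof.* Working up from the leaves, we construct $g_v$ with $g_v=f$ on $P_v\cap\chi$. At a leaf, take $g_v=a_v$. At an internal node, Lemma 3 gives $|g_{v^+}-g_{v^-}|\le M|h_v|$ on $P_v\cap\chi$. On that set,
$$g_v=g_{v^-}+(g_{v^+}-g_{v^-}+Mh_v)^+-Mh_v^+$$
equals $g_{v^+}$ where $h_v\ge0$ and $g_{v^-}$ where $h_v\le0$. The network has at most $2(n-1)$ ReLUs, hence at most $4^{n-1}$ patterns. ∎

**2) Refinement module.** All triangulations below are simplicial complexes with union $\chi$. The *hat function* of a vertex is affine on each simplex, equals one at that vertex, and equals zero at the other vertices.

Let $\mathcal T'$ subdivide $\mathcal T$. The *carrier* of $\eta\in\mathcal T'$ is the smallest simplex of $\mathcal T$ containing $\eta$. For $b\ge2$, we call $\mathcal T'$ a *$b$-refinement* if two conditions hold.

(B1) Each $d$-simplex of $\mathcal T$ contains at most $b$ of the $d$-simplices of $\mathcal T'$.

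(B2) If $\eta\in\mathcal T'$ has carrier $\tau$, then $\eta\cap\partial\tau$ is a proper, possibly empty, face of $\eta$.

**Lemma 5.** *Let $\mathcal T'$ be a $b$-refinement of $\mathcal T$. There is a ReLU module that receives $\mathbf x$ and the hat functions of $\mathcal T$, and outputs those of $\mathcal T'$. For each $d$-simplex $\sigma\in\mathcal T$, some set of $b^{O(1)}$ hyperplanes divides the interior of $\sigma$ into open cells on which the pattern of the module is constant.*

*Proof.* See Appendix A. ∎

The bound does not depend on how many simplices share a face of $\sigma$.

**3) Fusion module.** The following sum of channels is our extremal function.

**Example 6.** Let $m\ge2$, and write $\mathbf x=(x_1,x_2,y_1,\dots,y_{d-2})$. For each integer $j$, put
$$\beta_j=(x_2-|x_1-2jx_2|)^+ .$$
This function is positive exactly on the wedge $(2j-1)x_2<x_1<(2j+1)x_2$. The wedges are disjoint, and all border the *axis* $A=\{x_1=x_2=0\}$.

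Let $Z$ consist of the $m-1$ points that divide $[-1,1]$ into $m$ equal intervals. Put $\psi(y)=\operatorname{dist}(y,Z)$, and define
$$f_0=\sum_{j=1}^m\beta_{-j},\qquad f_j=\min(\beta_j,\psi(y_j))\quad(1\le j\le d-2),\qquad f=\sum_{j=0}^{d-2}f_j. \tag{1}$$

Each channel has a ReLU network with at most $16m$ regions. For $f_0$, all boundaries lie on $2m+1$ hyperplanes through $A$. For $f_j$, the function $\psi$ uses $2(m-1)$ slabs, and three more ReLUs suffice. The fusion bound of [1] thus gives $R(f)\le(16m)^{d-1}$.

A tree can first cut along $x_2=0$. It then cuts the half $x_2\ge0$ along $x_1=ix_2$ for the integers $-2m-1\le i\le2d-3$. This gives $2m+2d$ sectors, and $f$ is affine on all but $2(d-2)$ of them. In each exceptional sector, cut at the breakpoints of $\psi$, and then cut each slab where $\beta_j=\psi$. Hence
$$T(f)\le2m+5+8(d-2)(m-1)\le8(d-1)m. \tag{2}$$

## 4 Number of regions of general DNNs

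### 4.1 Lower bound via fusion

The function (1) vanishes on the axis. Nevertheless, each $f_j$ with $j\ge1$ forces a network to divide the axis in direction $y_j$. Every sector of $f_0$ then inherits the whole grid.

**Theorem 7.** *Every network that computes (1) has at least $2m^{d-1}$ regions, even if max-pooling and MaxLU units are allowed.*

*Proof.* The hyperplanes $y_j=a$, for $a\in Z$, divide $A\cap\chi$ into $m^{d-2}$ open boxes. Call a region $Q$ *axial* if $Q\cap A$ has dimension $d-2$.

We first show that an axial region meets at most one box. Otherwise, $C=Q\cap A$ has a relative interior point $\mathbf p$ on some hyperplane $y_j=a$ with $a\in Z$. The point $\mathbf p$ is a limit of points of $\chi$ with $\beta_j>0$. There are finitely many regions and they are closed, so some region $Q'$ contains both $\mathbf p$ and a point $\mathbf q$ with $\beta_j(\mathbf q)>0$.

By Lemma 2(ii), $C\subseteq Q'$. The affine function representing $f$ on $Q'$ vanishes on $C$, so it depends only on $(x_1,x_2)$. It is therefore constant on
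$$(1-\theta)C+\theta\mathbf q\subseteq Q' \qquad(0<\theta<1).$$
On this set, however, $f=\min(\theta\beta_j(\mathbf q),\psi(y_j))$. For small $\theta$, the coordinate $y_j$ ranges over a neighborhood of $a$, so $f$ is not constant. This is a contradiction.

Now split each of the $m$ wedges of $f_0$ along its middle hyperplane, obtaining $2m$ open sectors. On these sectors, $f$ equals the pairwise distinct functions
$$x_1-(2j-1)x_2,\qquad(2j+1)x_2-x_1\qquad(-m\le j\le-1).$$
A region that meets an open sector meets it in a full-dimensional set. Hence a region meets at most one of these sectors.

Fix a box and a sector. Choose a point of the box that lies in no non-axial region. This is possible because such regions meet $A$ in lower dimension. The point is a limit of points of the sector, so some region contains it and meets the sector. That region is axial, and it determines both the box and the sector. There are thus at least $2m\cdot m^{d-2}$ regions. ∎

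In fixed dimension, no redesign of the network improves the fusion bound for (1) by more than a constant factor.

### 4.2 Upper bound via nested triangulations

Extending all cuts of a tree to full hyperplanes can already produce order $n^d$ cells. We avoid this by introducing the cuts in a few rounds, and applying each only near the part of the tree to which it belongs.

**Lemma 8.** *Consider a tree with at most $n$ leaves, where $n\ge16$, and an integer $1\le J\le\log n$. There are triangulations $\mathcal T_0,\dots,\mathcal T_J$, with $\mathcal T_0$ depending only on $d$, such that:*

*(i) each $\mathcal T_{i+1}$ is a $b$-refinement of $\mathcal T_i$, where $b=O((n^{1/J}\log n)^d)$;*

*(ii) each $d$-simplex of $\mathcal T_J$ lies in the polyhedron of one leaf;*

*(iii) $\mathcal T_J$ has at most $n^{d-1}b^{O(1)}(\log n)^{O(J)}$ simplices of dimension $d$.*

*Proof.* See Appendix B. ∎

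**Theorem 9.** *For each $d\ge2$ there is a constant $C_d$ such that, for $n\ge16(d-1)$,*
$$2\Big\lfloor\frac{n}{8(d-1)}\Big\rfloor^{d-1}\le\Phi_d(n)\le n^{d-1}\exp\!\big(C_d\sqrt{\log n\,\log\log n}\big). \tag{3}$$
*For $n\ge9$,*
$$2^{n/8}\le\max_d\Phi_d(n)\le4^{n-1}. \tag{4}$$
*Moreover, suppose that a tree with at most $n$ leaves approximates a continuous $f$ within $\varepsilon$, where $n\ge16$. Then a ReLU network whose number of regions obeys the upper bound in (3) approximates $f$ uniformly within $2\varepsilon$.*

*Proof.* The lower bound in (3) follows from (2) and Theorem 7. For $m=2$, these give $T(f)\le8d-7$ and $R(f)\ge2^d$. Taking $d=\lceil n/8\rceil$ and using Lemma 4 proves (4).

It remains to prove the last assertion, since its case $\varepsilon=0$ is the upper bound in (3). Take the triangulations of Lemma 8. Compute the hat functions of $\mathcal T_0$ by their max–min representations [13]. The pattern of this fixed network is constant on the cells of $O(1)$ hyperplanes.

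Apply Lemma 5 a total of $J$ times. Output the combination $g$ of the final hat functions that interpolates $f$ at the vertices of $\mathcal T_J$. On a simplex inside leaf $v$, we have $|g-a_v|\le\varepsilon$ at the vertices, hence everywhere. Thus $|g-f|\le2\varepsilon$.

A $d$-simplex of $\mathcal T_J$ lies in one $d$-simplex of each earlier triangulation. Inside it, the pattern of the whole network is therefore constant on the cells of $Jb^{O(1)}$ hyperplanes. Since $N$ hyperplanes make at most $(N+1)^d$ cells, the number of regions is at most
$$n^{d-1}b^{O(1)}(\log n)^{O(J)}\cdot(Jb)^{O(1)}\le n^{d-1}\,n^{O(1/J)}(\log n)^{O(J)}.$$
Choose $J=\lceil\sqrt{\log n/\log\log n}\,\rceil$. ∎

### 4.3 Function approximation via counting corners

Theorem 7 concerns exact computation. For approximation, we use a feature that survives perturbation.

Consider a ReLU network on a convex polytope $\Omega$. A *corner* is a relative interior point of $\Omega$ that is not the midpoint of any nondegenerate segment in $\Omega$ on which all units are affine. If $\Omega$ is a point, it has one region and one corner, and we use $0^0=1$.

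**Lemma 10.** *Suppose that $\Omega$ has dimension $k$, and that the network has $R$ regions and $V$ corners on $\Omega$. If $V\ge1$, then $R\ge2^k$. In all cases, $V\le R(\log_2R)^k$.*

*Proof.* We follow the usual splitting argument for edge isoperimetry in the cube, with induction first on $k$ and then on $R$. Let $k\ge1$. If no pre-activation takes both signs on $\Omega$, all units are affine and $V=0$.

Otherwise, the first pre-activation that takes both signs is affine. It cuts $\Omega$ into closed halves $\Omega_\pm$ with common facet $\Omega_0$. Using subscripts for the three restrictions, we have
$$R=R_++R_-,\qquad V\le V_++V_-+V_0 .$$

We claim that $R_0\le\min(R_+,R_-)$. Each region $C$ of $\Omega_0$ meets some region $Q$ of $\Omega_+$ in dimension $k-1$. On $Q$, every pre-activation is affine and does not take both signs. The pattern is therefore constant on the relative interior of $Q\cap\Omega_0$, so $Q$ determines $C$. The same holds for $\Omega_-$, which proves the claim.

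If $V_+\ge1$ or $V_-\ge1$, induction gives $R\ge2^k$. If $V_0\ge1$, then $R\ge2R_0\ge2^k$.

Finally, assume by symmetry that $R_-\le R/2$, and put $L=\log_2R$. Then
$$V\le R_+L^k+R_-(L-1)^k+R_-(L-1)^{k-1}\le RL^k .\qquad∎$$

**Theorem 11.** *Suppose that some $d$-polytope has $m$ facets and $\nu$ vertices. There is a CPWL function $f:\chi\to[0,1]$ with the following properties.*

*(i) For every $\varepsilon>0$, a tree with at most $1+m/(2\varepsilon)$ leaves approximates $f$ within $\varepsilon$.*

*(ii) Every ReLU network $\mathcal N$ with $\|\mathcal N-f\|_\infty<1/2$ has at least*
$$\max\Big\{2^{d-1},\ \frac{\nu}{2(\log_2\nu)^d}\Big\}$$
*regions.*

*Proof.* Translate and scale the polytope $K$ so that it lies in the interior of $\chi$ and
$$K=\{\gamma\le1\},\qquad \gamma(\mathbf x)=\max_{j\le m}\mathbf a_j^\top\mathbf x .$$
For each vertex $\mathbf v$, choose a linear function $\varphi_{\mathbf v}$ whose maximum on $K$ is attained only at $\mathbf v$. The caps
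$$\{\mathbf x\in(1+\delta)K:\ \varphi_{\mathbf v}(\mathbf x)\ge\varphi_{\mathbf v}(\mathbf v)\}$$
shrink to the vertices as $\delta\downarrow0$. Fix $\delta>0$ so that they are disjoint and $(1+\delta)K$ lies in the interior of $\chi$. Put $f=\min(1,(\gamma-1)^+/\delta)$.

For (i), let $q=\lceil1/(2\varepsilon)\rceil$. For $i=q-1,\dots,1$ in this order, test the $m$ inequalities $\mathbf a_j^\top\mathbf x\ge1+\delta i/q$. Output $(i+\tfrac12)/q$ at the first success, and $1/(2q)$ if there is none. This tree has at most $m(q-1)+1$ leaves and error at most $1/(2q)$.

For (ii), the compact set $E=\{\mathbf x\in\chi:\mathcal N(\mathbf x)\le1/2\}$ satisfies $K\subseteq E\subseteq(1+\delta)K$. Each cap therefore contains an extreme point of the convex hull of $E$, and this point belongs to $E$.

Append the unit $(\mathcal N-1/2)^+$, which at most doubles the number of regions. If this unit were affine on a segment centered at one of the extreme points, it would vanish on the segment. The segment would then lie in $E$, contradicting extremality. The enlarged network thus has at least $\nu$ corners.

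If $\mathcal N$ has $R$ regions, Lemma 10 gives $2R\ge2^d$ and $2R(\log_22R)^d\ge\nu$. These imply (ii). ∎

Taking $K$ to be a simplex gives $O(d/\varepsilon)$ leaves against $2^{d-1}$ regions. The dual of a cyclic polytope has $\Omega(m^{\lfloor d/2\rfloor})$ vertices [22], and gives the bound stated in Section 1. Unlike Theorem 7, this theorem requires max-pooling to be expanded into ReLUs.

## 5 Conclusions

Partition refinement turns every ReLU network into a decision tree, but the converse has a cost that no choice of DAG removes. For exact computation of a continuous tree function with $n$ leaves, the worst-case cost is $n^{d-1+o(1)}$ regions in fixed dimension and $2^{\Theta(n)}$ regions overall. The product bound for fusion can be unavoidable even when the channels have disjoint supports.

Two questions remain open. We have not determined whether the subpolynomial factor in (3) can be removed. For uniform approximation within twice the error of the tree, our results place the exponent between $\lfloor d/2\rfloor$ and $d-1$.

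## A Proof of Lemma 5

We build the module in $O(1)$ *stages*. A stage forms maxima of affine combinations of $\mathbf x$ and the functions already computed. A maximum of $z_1,\dots,z_q$ is implemented with ReLUs as
$$m_1=z_1,\qquad m_j=m_{j-1}+(z_j-m_{j-1})^+ .$$
Positive parts and minima are special cases.

Call a maximum *idle* on a $d$-simplex $\sigma\in\mathcal T$ if no difference of two of its arguments takes both signs on $\sigma$. We assign every maximum to a simplex $\tau\in\mathcal T$, and ensure that it is idle on every $\sigma$ that does not contain $\tau$.

**Step 1: a bump for each simplex of $\mathcal T$.** Let $\lambda_{\mathbf v}$ be the hat functions of $\mathcal T$. Let $t_\tau$ be the minimum of $\lambda_{\mathbf v}$ over the vertices of $\tau$. It vanishes on every simplex of $\mathcal T$ that does not contain $\tau$. On $\tau$, it vanishes exactly on $\partial\tau$.

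For $\dim\tau\ge1$, compute $t_\tau=\min(t_{\tau'},\lambda_{\mathbf v})$, where $\tau'$ is the facet of $\tau$ opposite a vertex $\mathbf v$. If $\sigma\not\supseteq\tau$, one of these two nonnegative arguments vanishes on $\sigma$, so the operation is idle. This takes $d$ stages.

**Step 2: an equation for each simplex of $\mathcal T'$.** We construct $s_\eta\ge0$ with zero set exactly $\eta$, by induction on $\dim\eta$. Start with $s_\emptyset=1$.

Let $\tau$ be the carrier of $\eta$, and put $\eta'=\eta\cap\partial\tau$. By (B2), $s_{\eta'}$ is already available. Write $\eta=\{\ell_1\le0,\dots,\ell_q\le0\}$ with affine functions $\ell_j$ and $q\le2d$. By Lemma 3, there is an $M$ with
$$s_{\eta'}\le Mt_\tau\ \text{ on }\eta,\qquad \ell_j\le Ms_{\eta'}\ \text{ on }\chi\quad(1\le j\le q).$$
Define
$$e_\eta=(s_{\eta'}-Mt_\tau)^+,\qquad s_\eta=e_\eta+\sum_j(\ell_j-Me_\eta)^+ .$$
On $\eta$, all terms vanish. Conversely, $s_\eta=0$ forces $e_\eta=0$, and then $\ell_j\le0$ for all $j$. The zero set is therefore $\eta$.

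Assign these operations to $\tau$. Where $t_\tau=0$, the first pre-activation is $s_{\eta'}\ge0$, and the others are $\ell_j-Ms_{\eta'}\le0$. They are thus idle as required. This takes $2(d+1)$ stages.

**Step 3: the new hat functions.** Fix a vertex $\mathbf w$ of $\mathcal T'$ with hat function $\mu$. Starting from $g_{-1}=0$, we construct $g_0,\dots,g_d$ with two properties:

- $g_j=\mu$ on all simplices of $\mathcal T$ of dimension at most $j$;
- $g_j=0$ on all simplices of $\mathcal T$ that do not contain $\mathbf w$.

Let $\tau\in\mathcal T$ be a $j$-simplex containing $\mathbf w$, and let $\eta$ range over the $j$-simplices of $\mathcal T'$ in $\tau$. Choose an affine function $a_\eta$ equal to $\mu$ on $\eta$. Since $g_{j-1}=\mu$ on $\partial\tau$, Lemma 3 gives an $M$ such that, for all these $\eta$,
$$
\begin{aligned}
g_{j-1}-\mu&\le Mt_\tau&&\text{on }\tau,\\
a_\eta-\mu&\le Ms_\eta&&\text{on }\chi,\\
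a_\eta-g_{j-1}&\le Ms_\eta&&\text{on }\{t_\tau=0\}.
\end{aligned}\tag{5}
$$
For the third line, observe that $t_\tau=s_\eta=0$ only on $\eta\cap\partial\tau$, where $a_\eta=\mu=g_{j-1}$. In two stages, compute
$$c_\tau=\max_\eta\big[(a_\eta-Ms_\eta-g_{j-1}+Mt_\tau)^+\big]-Mt_\tau .$$

The second line of (5) gives $\max_\eta(a_\eta-Ms_\eta)=\mu$ on $\tau$. The first line then gives $c_\tau=\mu-g_{j-1}$ on $\tau$. By the third line, all the positive parts vanish where $t_\tau=0$. Thus $c_\tau=0$ there, and both stages, which we assign to $\tau$, are idle as required.

It follows that $g_j=g_{j-1}+\sum_\tau c_\tau$ has both properties. Here we use that $\mu$ also vanishes on the simplices of $\mathcal T$ that do not contain $\mathbf w$. In particular, $g_d=\mu$. All vertices $\mathbf w$ are treated in parallel, in $2(d+1)$ stages.

**Step 4: counting.** Fix a $d$-simplex $\sigma\in\mathcal T$. It has $O(1)$ faces and contains $O(b)$ simplices of $\mathcal T'$. Only the maxima assigned to its faces can fail to be idle. They have $b^{O(1)}$ pairs of arguments in total.

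The inputs of the module are affine on $\sigma$. Suppose that all functions computed before some stage are affine on the open cells cut from $\sigma$ by $N$ hyperplanes. There are at most $(N+1)^d$ cells.

For each cell and each pair of arguments of a non-idle maximum, the difference is affine on the cell. Add its zero hyperplane if it takes both signs there. We now have at most $N+b^{O(1)}(N+1)^d$ hyperplanes.

On each new open cell, the arguments of every maximum in the stage are affine and have a fixed order. Hence its output is affine, and each of its ReLU pre-activations has constant sign. After $O(1)$ stages, there are $b^{O(1)}$ hyperplanes. ∎

## B Proof of Lemma 8

We use the following published result.

**Zone theorem [18].** *In an arrangement of $m\ge2$ hyperplanes in $\mathbb R^d$, the open cells that meet the boundary of a given convex set have $O(m^{d-1}\log m)$ faces in total.*

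For a full-dimensional convex polyhedron, the same bound holds for the cells whose closures meet its boundary. To see this, write the polyhedron as $\{g\le0\}$, where $g$ is a maximum of nonconstant affine functions. For all small $\delta>0$, each such cell meets $\{g=\delta\}$ or $\{g=-\delta\}$.

Say that an internal node $v$ *crosses* a set if $h_v$ takes both signs on it.

**Step 1: the nodes relevant to a simplex.** We use the centroid decomposition of the tree. The first *cluster* consists of all internal nodes. In a nonempty cluster $U$, choose a node $c$ whose removal leaves components of size at most $|U|/2$. The three subclusters $U^+,U^-,U^0$ consist of the nodes of $U$ in the subtree of $c^+$, in the subtree of $c^-$, and outside the subtree of $c$.

There are at most $n$ nonempty clusters, in $O(\log n)$ generations. The clusters of one generation are disjoint.

Put $\Gamma_U=\partial P_{c^+}\cup\partial P_{c^-}$. Its complement is the disjoint union of the open sets $\operatorname{int}P_{c^+}$, $\operatorname{int}P_{c^-}$, and $\mathbb R^d\setminus P_c$.

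Given a simplex $\sigma$, begin with the first cluster. Stop if the current cluster $U$ is empty or if $\sigma$ meets $\Gamma_U$. Otherwise, $\sigma$ lies in one of the three open sets, and we pass to $U^+$, $U^-$, or $U^0$, respectively. Denote the final cluster by $U(\sigma)$. It has the following properties.

(P1) If $\sigma'\subseteq\sigma$, then $U(\sigma')\subseteq U(\sigma)$. If two simplices intersect, one of their clusters contains the other.

(P2) If $U(\sigma)$ is nonempty, then $\sigma$ meets $\Gamma_{U(\sigma)}$.

(P3) If no node of $U(\sigma)$ crosses a $d$-simplex $\sigma$, then $\sigma$ lies in the polyhedron of one leaf.

Property (P1) holds because the descent for a simplex is an initial part of the descent for any simplex or point inside it. Property (P2) is the stopping rule.

For (P3), whenever the descent discards a node $v$, the cut $P_v\cap\{h_v=0\}$ misses the open set containing $\sigma$. Under the hypothesis, no cut at all therefore meets the interior of $\sigma$. We can then follow $\sigma$ from the root to a leaf.

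**Step 2: samples.** Consider the sets $\{v\in U: v\text{ crosses }\sigma\}$ for all clusters $U$ and all $d$-simplices $\sigma$ in $\mathbb R^d$, together with the set of all internal nodes. There are $n^{O(1)}$ such sets, because the tests have $O(n^d)$ sign vectors and $\sigma$ has $d+1$ vertices.

Put $r=n^{1/J}$, $p_i=r^i/n$, and $\Lambda=C\log n$, where $C$ is sufficiently large in terms of $d$. For $1\le i\le J$, form $S_i$ by retaining each internal node independently with probability $p_i$. We can fix the samples so that every set $X$ above satisfies
$$|X\cap S_i|\le2p_i|X|+\Lambda,\qquad X\cap S_i=\emptyset\ \Longrightarrow\ |X|\le\Lambda/p_i. \tag{6}$$
Indeed, each assertion fails with probability at most $e^{-\Lambda}$. For the first, apply Markov's inequality to $\mathbb E\,e^{|X\cap S_i|}\le e^{2p_i|X|}$. For the second, use $(1-p_i)^{|X|}\le e^{-p_i|X|}$. A union bound completes the choice.

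Set $k=3r\Lambda$. Then $|S_{i+1}|\le kr^i$, and $S_J$ contains every internal node.

**Step 3: one round.** For a $d$-simplex $\sigma$, let $X(\sigma)$ be the set of nodes of $U(\sigma)$ that cross it. We maintain
$$|X(\sigma)|\le\Lambda/p_i\quad\text{for every $d$-simplex }\sigma\in\mathcal T_i. \tag{7}$$
This holds for any fixed triangulation $\mathcal T_0$ of $\chi$.

Put $Y(\sigma)=X(\sigma)\cap S_{i+1}$. By (6) and (7), $|Y(\sigma)|\le k$. For a simplex $\tau\in\mathcal T_i$ of any dimension, let $Y^*(\tau)$ be the union of $Y(\sigma)$ over the $d$-simplices $\sigma\supseteq\tau$.

At most $k$ nodes of $Y^*(\tau)$ cross $\tau$. By (P1), one of these simplices, say $\sigma^*$, has a cluster containing the clusters of all the others. Every node of $Y^*(\tau)$ that crosses $\tau$ then belongs to $Y(\sigma^*)$.

Divide the relative interior of each $\tau$ according to the signs, in $\{-,0,+\}$, of the tests in $Y^*(\tau)$. Tests that do not cross $\tau$ have no effect. Call the resulting relatively open convex sets *strata*. Since $Y^*$ can only grow on passing to a face, the closure of each stratum is a union of strata.

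Write $F<G$ if the stratum $F$ lies in the relative boundary of $G$. Choose a point $\mathbf c_F$ in each stratum. In order of increasing dimension, triangulate the closure of $G$ by coning its already triangulated boundary from $\mathbf c_G$. This gives a triangulation $\mathcal T_{i+1}$ whose simplices are
$$\operatorname{conv}(\mathbf c_{F_0},\dots,\mathbf c_{F_j}),\qquad F_0<\dots<F_j .$$

The carriers of the vertices of such a simplex $\eta$ are nested, and the largest is the carrier $\tau$ of $\eta$. Thus $\eta\cap\partial\tau$ is the face spanned by the vertices with smaller carriers. This proves (B2).

Suppose that a new $d$-simplex $\sigma'$ lies in $\sigma$. No node of $Y(\sigma)$ crosses it, and $X(\sigma')\subseteq X(\sigma)$ by (P1). Hence $X(\sigma')\cap S_{i+1}=\emptyset$, and (6) gives (7) for the next round. In the last round $X(\sigma')=\emptyset$, so (P3) proves part (ii).

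**Step 4: counting inside one simplex.** Fix a $d$-simplex $\sigma\in\mathcal T_i$. Let $\mathcal H$ consist of its facet hyperplanes and, for each face $\tau$ including $\sigma$, the hyperplanes of the nodes of $Y^*(\tau)$ that cross $\tau$. Then $|\mathcal H|=O(k)$.

The new $d$-simplices in $\sigma$ correspond to chains $F_0<\dots<F_d$ with $\dim F_j=j$. Let $A_j$ be the affine hull of $F_j$. It is an intersection of members of $\mathcal H$.

Given $F_j$ and $A_{j+1}$, there are at most two choices of $F_{j+1}$. Indeed, near a fixed point of $F_j$, such a stratum fills one side of $A_j$ in $A_{j+1}$, and strata are disjoint. The sequence $(A_j)$ therefore determines the chain up to $2^d$ choices.

We have $A_j=A_{j+1}\cap H_j$, where $H_j$ is any member of $\mathcal H$ containing $A_j$ but not $A_{j+1}$. There are thus $O(k^d)$ chains. Taking $b$ to be a sufficiently large constant times $k^d$ proves (B1) and part (i).

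If $F_0$ lies on $\partial\sigma$, one of the $H_j$ can be chosen among the $d+1$ facet hyperplanes. There are only $O(k^{d-1})$ chains of this kind.

Otherwise, $d$ tests of $Y(\sigma)$ have a unique common zero $\mathbf x_\sigma$ in the interior of $\sigma$. Call $\sigma$ *rich* if such tests exist.

**Step 5: counting rich simplices.** Fix a cluster $U$, and put $m_U=|U\cap S_{i+1}|$. For each rich $\sigma$ with $U(\sigma)=U$, fix $d$ tests and a point $\mathbf x_\sigma$ as above. These points are distinct.

Retain each node of $U\cap S_{i+1}$ independently with probability $1/k$. For each such $\sigma$, the probability that the retained members of $Y(\sigma)$ are exactly its $d$ chosen nodes is at least
$$k^{-d}(1-1/k)^k\ge k^{-d}/4 .$$
In that event, no other retained node crosses $\sigma$. Hence $\sigma$ is covered by closed cells of the retained arrangement that have $\mathbf x_\sigma$ as a vertex. By (P2), one of these cells meets $\Gamma_U$.

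By the zone theorem, the closed cells meeting $\Gamma_U$ have $O(m_U^{d-1}\log n)$ vertices for every outcome. Taking expectations shows that $O(k^dm_U^{d-1}\log n)$ rich simplices have cluster $U$.

Since $d\ge2$, the clusters of each generation satisfy
$$\sum_Um_U^{d-1}\le|S_{i+1}|^{d-1}\le(kr^i)^{d-1}.$$
Summing over generations and using $\log n\le k$, we find $O(k^{2d+1}r^{i(d-1)})$ rich simplices.

**Step 6: the recursion.** Let $N_i$ be the number of $d$-simplices of $\mathcal T_i$. Steps 4 and 5 give
$$N_{i+1}\le O(k^{d-1})\,N_i+O(k^{3d+1})\,r^{i(d-1)} .$$
Since $k=3r\Lambda$, the ratios $\alpha_i=N_i/r^{i(d-1)}$ satisfy
$$\alpha_0=O(1),\qquad \alpha_{i+1}\le O(\Lambda^{d-1})\,\alpha_i+O(k^{3d+1}).$$
Therefore $\alpha_J\le k^{3d+1}(\log n)^{O(J)}$. As $r^J=n$, this proves part (iii). ∎
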